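# Barrier-EG and Soft-Cover: Optimal Regret for Mixtures of Experts with Few Leaders

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the log-loss regret against mixtures of $N$ experts when only $m$ of them are ever best in a round. Soft-Bayes guarantees a regret of about $2\sqrt{mT\ln N}$ over $T$ rounds. We determine the minimax regret up to a universal factor for all $2\le m\le\min\{N,T\}$, find its exact leading constant in the high-dimensional regime, and attain both in randomised polynomial time. We also give a deterministic, parameter-free algorithm with $O(N)$ time and memory per round that replaces $\ln N$ by $\ln(eN/m)$. Its worst-case regret is $O(\sqrt{NT})$, with no logarithmic factor. The same algorithm forgets experts that have stopped being best, which answers a question of Orseau, Lattimore and Legg and can improve their bound by a power of $T$.

## 1 Introduction

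A forecaster with many models at its disposal usually does better to blend them than to select one. Under the log-loss, learning the best blend is equivalent to online portfolio selection. The difficulty is that a model that has been useless for a long time may suddenly be the only one that explains an observation, so neither losses nor gradients are bounded.

**Setup.** In round $t=1,\dots,T$, each of $N\ge2$ experts announces a distribution on a countable alphabet. The learner then announces its own distribution, and a symbol $x_t$ is revealed. Let $p_t^i$ and $M_t$ be the probabilities that expert $i$ and the learner gave to $x_t$. For $a$ in the simplex $\mathcal W$, put $A_t=\sum_i a^ip_t^i$. The regret is
$$\mathcal R_T=\max_{a\in\mathcal W}\sum_{t=1}^T\ln\frac{A_t}{M_t}.$$
The sequence is arbitrary, except that $p_t^*=\max_ip_t^i>0$. The *leader* $i_t$ is an expert attaining this maximum, with ties broken arbitrarily. Let $m$ be the number of experts that attain the maximum in at least one round.

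The main theorem of Orseau, Lattimore and Legg (2017, Theorem 3) shows that their Soft-Bayes algorithm, suitably tuned, satisfies
$$\mathcal R_T\le2\sqrt{mT\ln N}+m\ln\frac Nm+\ln N,\tag{1}$$
using $O(N)$ time and memory per round. Orseau and Hutter (2021) obtain the same order with an automatic learning rate. The bound is useful even when $N\gg T$, but it charges a full $\sqrt m$ factor even if most leaders lead only briefly. Section 6.1 of the Soft-Bayes paper asks whether such experts can be forgotten.

To our knowledge, $O(\sqrt{NT\ln N})$ is still the best published worst-case bound at this computational cost. Log-barrier methods give $\sqrt{NT}$ times a factor logarithmic in $T$ (Nesterov, 2011; Tsai et al., 2023a), with refinements for easy data (Tsai et al., 2023b). The smoothed exponentiated gradient (EG) algorithm of Helmbold et al. (1998) has regret $\tilde O(N^{1/3}T^{2/3})$ (Tsai et al., 2023a).

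Slower methods have regret logarithmic in $T$. The universal portfolio of Cover (1991) achieves $O(N\ln T)$ and can be implemented by sampling (Kalai and Vempala, 2002). Zimmert et al. (2022) obtain $O(N^2\ln^2T)$ more cheaply. Jézéquel et al. (2022) and Jouanne et al. (2026) obtain $O(N\ln(N+T))$, the latter with a cost per round independent of $T$. These bounds are at least linear in $N$ and do not improve when $m$ is small.

For the bounded square loss, the optimal rate of convex aggregation changes form at $N\approx\sqrt T$ (Tsybakov, 2003). Gerchinovitz and Yu (2014) prove a corresponding online bound with an inefficient algorithm. We show that the log-loss has such a transition at $N\approx\sqrt{mT}$.

**Contributions.** Our first result is the optimal form of (1). For $2\le m\le\min\{N,T\}$, let $\Lambda=\ln\frac{eN^2}{mT}$ and
$$Q(N,m,T)=m\ln\frac{eN}m+\begin{cases}\sqrt{mT\Lambda}&\text{if }N^2\ge mT,\\[2pt] N\ln\dfrac{emT}{N^2}&\text{if }N^2\le mT.\end{cases}\tag{2}$$
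The minimax regret is $\Theta(Q)$. When $\Lambda\to\infty$ and $\Lambda=o(T/m)$, it is $(1+o(1))\sqrt{(m-1)T\Lambda}$. A polynomial-time algorithm, *Soft-Cover*, attains both rates (Sections 3 and 4). For example, with $m$ fixed and $N\approx\sqrt{mT}$, the bounds reviewed above give $O(N\sqrt{\ln N})$, while the truth is $\Theta(N)$.

Our second result keeps the $O(N)$ time and memory of Soft-Bayes. Without knowing $m$ or $T$, the deterministic algorithm *Barrier-EG* guarantees (Section 6)
$$\mathcal R_T=O\Big(\sqrt{mT\ln\tfrac{eN}m}+m\ln\tfrac{eN}m\Big)\qquad\text{and}\qquad\mathcal R_T=O\big(\sqrt{NT}\big).\tag{3}$$
The $m$ under the square root can be replaced by the average size of a changing set of leaders chosen in hindsight. Each entry into that set costs only an additive $O(\ln(N+T))$. This follows from a bound in terms of the recurrence times of the leaders (Sections 5 and 6), which we complement with a lower bound for unequal leader frequencies (Section 6.1).

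**Notation.** We write $[n]=\{1,\dots,n\}$, $\ln_+x=\max\{0,\ln x\}$ and $A_{1:t}=\prod_{s\le t}A_s$. For nonnegative vectors, $|v|=\sum_iv^i$ and $\operatorname{RE}(a\|v)=\sum_ia^i\ln(a^i/v^i)$, where $v$ need not be normalised. The all-ones vector is $\mathbf 1$, and $[\![\cdot]\!]$ is an indicator. Time is counted in operations on real numbers, including $\exp$ and $\ln$.

## 2 The Barrier-EG and Soft-Cover algorithms

Both algorithms have an inverse learning rate $\tau>0$ and maintain weights $u_t\in[0,\infty)^N$. They also use a *reserve* $h_t\in(0,\infty)^N$, which may be any function of the past. They predict with the mixture proportional to $u_t+h_t$, but are analysed through a boosted value $\tilde M_t$:
$$M_t=\frac{\langle u_t+h_t,p_t\rangle}{|u_t|+|h_t|},\qquad\tilde M_t=\langle u_t,p_t\rangle+\frac{p_t^*}{2\tau}.\tag{4}$$
The boost amounts to a free extra weight $1/(2\tau)$ on the leader. The reserve tries to supply that weight in advance, and its *cost* is
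$$C_T=\sum_{t=1}^T\Big(|h_t|+\ln_+\frac1{2\tau h_t^{i_t}}\Big).\tag{5}$$
This separates learning the mixture from guessing the leader. Smoothing both the data and the weights goes back to Helmbold et al. (1998). Adding half the learning rate to a denominator also occurs in implicit exploration for bandits (Neu, 2015).

When $m$ and $T$ are known, we use the *counting reserve*
$$h_t^i=\frac1{2\tau}[\![i\in\{i_1,\dots,i_{t-1}\}]\!]+\frac m{NT}.$$
The logarithm in (5) then vanishes except when an expert leads for the first time. Hence
$$C_T\le\frac{mT}{2\tau}+m\ln\frac{eN}m+m\ln_+\frac T{2\tau}\le\frac{mT}\tau+m\ln\frac{eN}m.\tag{6}$$

**Barrier-EG.** Fix $\gamma\in(0,1)$ and let $\kappa=\gamma(\tau+1)$. Starting from $z_1^i=\kappa/(N+\kappa)$, set
$$u_t^i=\frac{z_t^i}{\kappa(1-z_t^i)},\qquad z_{t+1}^i=z_t^i\,\frac\tau{\tau+1}\exp\Big(\frac{p_t^i}{\tau\tilde M_t}\Big).\tag{7}$$
We will show that $z_t^i<1$ always holds. No projection is needed, so a round takes $O(N)$ operations.

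Weights below $1/\kappa$ move as in EG, and larger weights move as under a log-barrier. The map from $u$ to $\ln z$ is the gradient of a rescaled negative Bose–Einstein entropy. Changing the potential to remove a logarithm, and combining entropy with a barrier, are familiar ideas in bandit problems (Audibert and Bubeck, 2009; Bubeck et al., 2018).

**Soft-Cover.** For $\pi\in\mathcal W$, let $\pi_+=\pi+\mathbf 1/(N\tau)$ and
$$F_t(\pi)=\max_{a\in\mathcal W}\big\{\ln A_{1:t}-\tau\operatorname{RE}(a\|\pi_+)\big\}.\tag{8}$$
Let $w_{t+1}(\pi)$ be the unique maximiser. With $\nu$ the uniform distribution on $\mathcal W$, set
$$Z_t=\int e^{F_t(\pi)}\,d\nu(\pi),\qquad u_{t+1}=\frac1{Z_t}\int w_{t+1}(\pi)\,e^{F_t(\pi)}\,d\nu(\pi).\tag{9}$$

**Bayesian interpretation.** Soft-Cover averages entropy-regularised maximum likelihood estimates over the *prior* that they use. As $\tau\to\infty$, each estimate stays at its prior and $u_t$ becomes Cover's portfolio. For finite $\tau$, a prior only needs to resemble the competitor roughly, and many more priors do so. Relative entropy is jointly convex, so $F_t$ is concave and the density in (9) is log-concave. This is why the average can be computed in polynomial time.

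## 3 Limits on every algorithm

Let $V(N,m,T)$ be the minimax expected regret over sequences in which at most $m$ experts ever attain $p_t^*$, on an infinite alphabet. The learner may randomise, need not predict with a mixture, and has unlimited computing power.

**Theorem 1.** *There is a universal $c>0$ such that $V(N,m,T)\ge c\,Q(N,m,T)$ whenever $2\le m\le\min\{N,T\}$. Along any sequence of such parameters with $\Lambda\to\infty$ and $\Lambda=o(T/m)$,*
$$V(N,m,T)\ge(1-o(1))\sqrt{(m-1)T\Lambda}.$$

The proof is in Appendix C. In the main construction, the symbols are uniform on $[m]$, and $m$ experts each predict one fixed symbol. The others guess at random. The competitor mixes about $\sqrt{mT}$ lucky guessers, which is enough to average out their noise.

## 4 Regret against a mixture

The next two theorems hold for every sequence and every reserve.

**Theorem 2.** *For all $\tau>0$ and $\gamma\in(0,1)$, Barrier-EG is well defined and*
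$$\mathcal R_T\le\tau\ln\Big(1+\frac N{\gamma\tau}\Big)+\frac{\gamma T}{1-\gamma}+(1+\gamma)(\tau+1+C_T)-\frac T{2(\tau+1)}.$$

**Theorem 3.** *For all $\tau>0$, Soft-Cover satisfies*
$$\mathcal R_T\le\tau\ln\Big(1+\frac N\tau\Big)+N\ln\Big(1+\frac\tau N\Big)+1+C_T-\frac T{2(\tau+1)}.$$
*It has a randomised implementation, in time polynomial in $N,T,\tau$ and $\ln(1/\delta)$, whose regret exceeds this bound by at most $1$ with probability at least $1-\delta$.*

Tuning the parameters gives the following bounds (proof in Appendix B).

**Corollary 4.** *Let $2\le m\le\min\{N,T\}$, with $m$ and $T$ known.*

*(a) Soft-Cover achieves $\mathcal R_T\le3Q(N,m,T)$.*

*(b) If $\Lambda\to\infty$ and $\Lambda=o(T/m)$, Soft-Cover achieves $\mathcal R_T\le(1+o(1))\sqrt{(m-1)T\Lambda}$.*

*(c) If $L=\ln(eN/m)\to\infty$ and $L=o(T/m)$, Barrier-EG achieves $\mathcal R_T\le(1+o(1))\sqrt{2(m-1)TL}$.*

*(d) If $T\ge2N$, Barrier-EG achieves $\mathcal R_T\le2.9\sqrt{NT}+2N+2$ on every sequence.*

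Parts (a) and (b) match Theorem 1. Since $\Lambda=2L-1-\ln(T/m)$, part (c) attains the exact minimax constant in linear time when, in addition, $\ln(T/m)=o(L)$. Soft-Cover can dispense with knowing $m$: a Bayesian mixture over its values, with prior $1/(m(m-1))$, adds at most $2\ln m$ to the regret.

Both theorems rest on one lemma, proved in Appendix A. Its first part says that the boost absorbs the whole second-order term of the exponential update.

**Lemma 5.** *Let $\tau>0$.*

*(a) For any $u\in[0,\infty)^N$ and $r^i=p_t^i/(\langle u,p_t\rangle+p_t^*/(2\tau))$, we have $\tau\sum_iu^i(e^{r^i/\tau}-1)\le1$.*

*(b) $\displaystyle\ln\frac{\tilde M_t}{M_t}\le\ln(|u_t|+|h_t|)+\ln_+\frac1{2\tau h_t^{i_t}}$.*

*(c) $\displaystyle\tau\ln(1+1/\tau)-1\le-\frac1{2(\tau+1)}$.*

*Proof (Theorem 2).* Let $r_t^i=p_t^i/\tilde M_t$ and $b_t^i=\tau u_t^i(e^{r_t^i/\tau}-1)$. Suppose that $z_t\in(0,1)^N$. Then $b_t\ge0$, and $|b_t|\le1$ by Lemma 5(a). From (7),
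$$\frac{1-z_{t+1}^i}{1-z_t^i}=1+\gamma u_t^i-\gamma b_t^i\ge(1+\gamma u_t^i)(1-\gamma b_t^i)>0.\tag{10}$$
By induction, $z_t\in(0,1)^N$ for all $t$.

Unrolling (7), the inequality $z_{T+1}^i<1$ reads
$$\sum_tr_t^i<\tau\ln(1+N/\kappa)+T\tau\ln(1+1/\tau).$$
Average this over $a$, and use $\ln x\le x-1$, $\kappa\ge\gamma\tau$ and Lemma 5(c):
$$\sum_t\ln\frac{A_t}{\tilde M_t}\le\tau\ln\Big(1+\frac N{\gamma\tau}\Big)-\frac T{2(\tau+1)}.\tag{11}$$

It remains to control the total weight. The product of (10) over $i$ is at least $(1+\gamma|u_t|)(1-\gamma)$. Taking logarithms and telescoping,
$$\sum_t\ln\big((1+\gamma|u_t|)(1-\gamma)\big)\le-\sum_i\ln(1-z_1^i)=N\ln(1+\kappa/N)\le\kappa.\tag{12}$$
For $v_t=|u_t|+|h_t|$, concavity of the logarithm gives
$$\frac\gamma{1+\gamma}\ln v_t\le\ln\frac{1+\gamma v_t}{1+\gamma}\le\ln(1+\gamma|u_t|)+\gamma|h_t|-\ln(1+\gamma).$$
Sum over $t$, and apply (12) and $-\ln(1-\gamma^2)\le\gamma^2/(1-\gamma^2)$:
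$$\sum_t\ln v_t\le(1+\gamma)\Big(\tau+1+\sum_t|h_t|\Big)+\frac{\gamma T}{1-\gamma}.$$
Together with (11) and Lemma 5(b), this proves the theorem. ∎

*Proof (Theorem 3).* Fix $\pi$ and write $w=w_t(\pi)$. All coordinates of $w$ are positive, because entropy has infinite slope at zero. The function
$$a\mapsto\ln A_{1:t-1}-\tau\operatorname{RE}(a\|\pi_+)+\tau\operatorname{RE}(a\|w)$$
is concave, as the difference of the two entropies is linear in $a$. It is stationary on $\mathcal W$ at $w$. Therefore
$$\ln A_{1:t-1}-\tau\operatorname{RE}(a\|\pi_+)\le F_{t-1}(\pi)-\tau\operatorname{RE}(a\|w).\tag{13}$$

Let $y=\langle w,p_t\rangle+p_t^*/(2\tau)$ and $r=p_t/y$, so that $\ln A_t\le\ln y+\langle a,r\rangle-1$. By (13), the Gibbs variational formula and Lemma 5(a,c),
$$\begin{aligned}F_t(\pi)-F_{t-1}(\pi)&\le\ln y-1+\max_{a\in\mathcal W}\{\langle a,r\rangle-\tau\operatorname{RE}(a\|w)\}\\&=\ln y-1+\tau\ln\sum_iw^ie^{r^i/\tau}\ \le\ \ln y-\frac1{2(\tau+1)}.\end{aligned}$$
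Since $y$ is affine in $w$, exponentiating and integrating gives $Z_t\le Z_{t-1}\tilde M_te^{-1/(2(\tau+1))}$. Also $F_0=\tau\ln(1+1/\tau)\le1$. Hence
$$\ln Z_T\le1+\sum_t\ln\tilde M_t-\frac T{2(\tau+1)}.$$

To bound $Z_T$ from below, we adapt the volume argument of Blum and Kalai (1999). Fix $a\in\mathcal W$ and let $\rho=\tau/(N+\tau)$. The set $\rho a+(1-\rho)\mathcal W$ has $\nu$-measure $(1-\rho)^{N-1}$. Every $\pi$ in it satisfies $\operatorname{RE}(a\|\pi_+)\le\ln(1/\rho)$. Thus
$$\ln Z_T\ge\ln A_{1:T}-\tau\ln(1+N/\tau)-N\ln(1+\tau/N).$$
Finally $|u_t|=1$, so Lemma 5(b) gives $\sum_t\ln(\tilde M_t/M_t)\le C_T$. The regret bound follows. The implementation is given in Appendix B. ∎

## 5 Forgetting old leaders

The counting reserve pays for each past leader in every later round. We now let that payment decay.

Pretend that expert $i$ led in the fictitious round $1-i$. The *age* of expert $i$ in round $t$ is $g_t^i=t-\max\{s<t:i_s=i\}$. In each round, the $N$ ages are distinct positive integers smaller than $N+t$. Write $g_t=g_t^{i_t}$ for the age of the leader. For an interval $I$ of rounds, define
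$$H_I(\tau)=\sum_{t\in I}\ln\Big(1+\frac{g_t}\tau\Big),\qquad H_T=H_{[T]}.$$
The *age reserve* is
$$h_t^i=f(g_t^i),\qquad f(g)=\frac1{2\tau}\Big(1+\frac g\tau\Big)^{-3}.$$
It borrows the principle of interval coding (Elias, 1987). Bousquet and Warmuth (2002) use decaying weights on the past in a related way for tracking.

**Lemma 6.** *On any interval $I$, the age reserve has cost at most $\frac12\tau+\frac72H_I(\tau)$.*

*Proof.* The logarithmic terms of (5) add up to $3H_I(\tau)$. For the other terms, let $P(g)=\sum_{j\ge g}f(j)$ and $\Psi_t=\sum_iP(g_t^i)$. Since the ages are distinct,
$$0\le\Psi_t\le\sum_{j\ge1}jf(j)\le\frac12\sum_{j\ge1}(1+j/\tau)^{-2}\le\frac\tau2.$$
After round $t$, the leader's age becomes $1$ and all other ages grow by one. So
$$\Psi_{t+1}-\Psi_t+|h_t|=P(1)-P(g_t+1)\le\sum_{j=1}^{g_t}\frac1{2(\tau+j)}\le\frac12\ln(1+g_t/\tau).$$
Summing over $I$ completes the proof. ∎

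The next lemma relates $H_T$ to simpler statistics. Following the terminology of Denning (1968), a *working set* is a sequence $S_1,\dots,S_T\subseteq[N]$ with $i_t\in S_t$. Its average size is $\bar m=\frac1T\sum_t|S_t|$. Its number of entries is $K=\sum_t|S_t\setminus S_{t-1}|$, where $S_0=\emptyset$.

**Lemma 7.** *If expert $i$ leads $n_i$ times, then*
$$H_T(\tau)\le\sum_{i:n_i>0}n_i\ln\Big(1+\frac T{\tau n_i}\Big)+m\ln\Big(1+\frac N\tau\Big)\le\frac{mT}\tau+m\ln\Big(1+\frac N\tau\Big).\tag{14}$$
*For every working set,*
$$H_T(\tau)\le\frac{\bar mT}\tau+K\ln\Big(1+\frac{N+T}\tau\Big).\tag{15}$$

*Proof.* When an expert first leads, $g_t\le t+N$. Replacing this age by $t$ lowers $H_T$ by at most $\ln(1+N/\tau)$. After these replacements, the $n_i$ ages belonging to expert $i$ sum to at most $T$. Jensen's inequality gives (14).

For (15), call round $t$ a hit if $t-g_t\ge1$ and $i_t\in S_s$ for all $s\in[t-g_t,t]$. For a fixed expert, the intervals $(t-g_t,t]$ are disjoint. The ages at hits therefore sum to at most $\bar mT$. In any other round, the leader entered the working set during $(t-g_t,t]$, so there are at most $K$ such rounds. ∎

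## 6 Online bounds

We now remove all parameters from Barrier-EG without increasing its cost. The best value of $\tau$ need not grow monotonically with time, so we use a doubling scheme that can also halve. Let
$$\lambda(B,t)=\ln\big(e+N(B+t)/B^2\big).$$
Time is divided into phases, each with a budget $B$. The first budget is $1$. A phase that starts in round $s$ sets $L=4\lambda(B,s)$ and defines a real deadline $D>s$ by $\lambda(B,D)=L$. It restarts (7) with the age reserve and
$$\tau=B/L,\qquad\gamma=B/(B+D).$$
Ages are never reset. After each round $t$ of the phase:

- If $H_{[s,t]}(\tau)\ge B$, the phase *overflows* and the next one has budget $2B$.
- Otherwise, if $t+1>D$, the phase *times out* and the next one has budget $B/2$.

A phase with $B=1$ overflows at once, because $\ln(1+L)>1$. So all budgets are at least $1$.

**Theorem 8.** *Online Barrier-EG is deterministic and uses $O(N)$ time and memory in every round. For every sequence and every $T$,*
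$$\mathcal R_T=O\left(\min_{\tau\ge1}\Big\{\tau\ln\Big(e+\frac{NT}{\tau^2}\Big)+\sum_{t=1}^T\ln\Big(1+\frac{g_t}\tau\Big)\Big\}\right),$$
*with a universal implied constant.*

The proof is in Appendix B.

**Corollary 9.** *Online Barrier-EG satisfies both bounds in (3). Simultaneously for all working sets,*
$$\mathcal R_T=O\Big(\sqrt{\bar mT\ln\tfrac{eN}{\bar m}}+K\ln(N+T)\Big).$$

*Proof.* Let $L=\ln(eN/m)$ and $\tau=\max\{m,\sqrt{mT/L}\}$. Then $\ln(e+NT/\tau^2)\le\ln(e+Le^{L-1})\le2L$, and (14) gives $H_T\le\sqrt{mTL}+mL$. This proves the first bound in (3).

For the second, take $\tau=\sqrt{NT}$ and use $\sum_tg_t\le\min\{N,T\}(N+T)\le2NT$.

For a working set, take $L=\ln(eN/\bar m)$ and $\tau=\max\{1,\sqrt{\bar mT/L}\}$. Argue as in the first case, using (15) and $K\ge1$. ∎

For example, $S_t$ may consist of the leaders of the last $W$ rounds. The corollary holds for all $W$ at once, which is the forgetting requested by Orseau et al. (2017).

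### 6.1 Unequal leader frequencies

Recurrence times also capture the difficulty of sequences in which some leaders are rare. For a distribution $\mu$ on $[m]$, let
$$\phi(\tau)=\sum_j\mu_j\ln\Big(1+\frac1{\tau\mu_j}\Big),\qquad\Gamma=\min_{\tau\ge1}\{\tau\ln N+T\phi(\tau)\}.$$

**Theorem 10.** *Let $T\ge2$, $T^{12}\le N\le e^T$ and $T^{-2}\le\mu_j\le\frac12$ for all $j$. On any random sequence whose leaders are i.i.d. with law $\mu$, online Barrier-EG has expected regret $O(\Gamma+m\ln N)$. On some such sequence, every learner has expected regret at least $\Gamma/72-2$, even if it knows $\mu$.*

The upper bound follows from Theorem 8, (14) and the concavity of $n\mapsto n\ln(1+T/(\tau n))$. The lower bound is proved in Appendix C. We have not optimised the exponent $12$.

As an example, take $N=T^{12}$, $m=\lceil\sqrt T\rceil$ and $\mu_j\propto(j+1)^{-2}$. Then $\phi(\tau)=\Theta(\tau^{-1/2})$ for $1\le\tau\le T$. The optimal expected regret is $\Theta(T^{2/3}(\ln T)^{1/3})$, and Barrier-EG attains it. A constant fraction of the $m$ possible leaders typically appear, so (1) gives only $O(T^{3/4}\sqrt{\ln T})$.

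## 7 Conclusion

Separating the weights from a reserve for the leader yields the minimax regret in $N$, $m$ and $T$. In linear time, it removes the logarithm from the worst-case Soft-Bayes bound and lets old leaders be forgotten. Two limitations remain.

**Computation.** The first bound in (3) has the optimal order when $N\ge T$, and more generally when $N/m\ge(T/m)^{1/2+\varepsilon}$ for a fixed $\varepsilon>0$. To cover all smaller $N$ we rely on Soft-Cover, whose running time is a large polynomial. We do not obtain logarithmic regret in linear time.

**Constants.** The leading constant is identified only in the regime of Corollary 4(b). Elsewhere the minimax regret is determined up to a universal factor. The restarts of Section 6 also lose a constant factor, which a smoothly varying learning rate might reduce.

## Appendix A. Technical results

*Proof (Lemma 5).* (a) Let $y=\max_ir^i/\tau\in(0,2]$, so that $\langle u,r\rangle=1-y/2$. By convexity, $\tau(e^{r^i/\tau}-1)\le r^i(e^y-1)/y$. The claim follows from
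$$(1-y/2)(e^y-1)=y+\sum_{n\ge2}\Big(1-\frac n2\Big)\frac{y^n}{n!}\le y.$$

(b) We have $\langle u_t+h_t,p_t\rangle\ge\langle u_t,p_t\rangle+h_t^{i_t}p_t^*\ge\min\{1,2\tau h_t^{i_t}\}\tilde M_t$.

(c) The function $x-\frac{x^2}{2(1+x)}-\ln(1+x)$ vanishes at $0$ and has derivative $\frac{x^2}{2(1+x)^2}\ge0$. Take $x=1/\tau$. ∎

We use Kolmogorov's exponential lower bound (Stout, 1974, Theorem 5.2.2). For each $\beta>0$ there are $x_0,c_0>0$ with the following property. If $X$ is a sum of independent centred variables bounded in absolute value by $1$, and $X$ has variance $\sigma^2$, then $\mathbb P(X\ge x\sigma)\ge e^{-(1+\beta)x^2/2}$ for $x_0\le x\le c_0\sigma$.

**Lemma 11.** *Let $\Delta_G$ be the expected maximum of $G$ independent copies of $\operatorname{Bin}(T,1/m)-T/m$, and let $\sigma^2=T(m-1)/m^2$. For each $\varepsilon\in(0,1)$ there are $G_0$ and $\delta\in(0,\varepsilon^2]$ such that*
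$$\Delta_G\ge(1-\varepsilon)\sigma\sqrt{2\ln G}\qquad\text{whenever }G\ge G_0\text{ and }\ln G\le\delta\sigma^2.$$

*Proof.* Apply Kolmogorov's bound with $\beta=\varepsilon/2$ and $x=(1-\varepsilon/2)\sqrt{2\ln G}$. Each copy reaches $x\sigma$ with probability at least $G^{-1+\varepsilon/2}$. So the maximum does with probability at least $1-\exp(-G^{\varepsilon/2})$. The negative part of the maximum is at most the absolute value of the first copy, whose mean is at most $\sigma$. Now take $G_0$ large. ∎

## Appendix B. Proofs for the main results

*Proof (Corollary 4).* Parts (a)–(c) use the counting reserve and (6).

(a) If $N^2\ge mT$, take $\tau=\sqrt{mT/\Lambda}$. Then $N/\tau=\sqrt{\Lambda e^{\Lambda-1}}\le e^{\Lambda-1}$. Each of $\tau\ln(1+N/\tau)$, $N\ln(1+\tau/N)$ and $mT/\tau$ is therefore at most $\tau\Lambda=\sqrt{mT\Lambda}$. If $N^2\le mT$, take $\tau=mT/N$. Each of the same three terms is then at most $N\ln(emT/N^2)$. In both cases the remaining terms are at most $1+m\ln(eN/m)$.

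(b) Take $\tau=\sqrt{(m-1)T/\Lambda}$, which tends to infinity. Since $\ln(1+N/\tau)=\Lambda/2+O(\ln\Lambda)$, the first two terms of Theorem 3 add up to $(\frac12+o(1))\tau\Lambda$. Next,
$$\frac{mT}{2\tau}-\frac T{2(\tau+1)}=(1+o(1))\frac{(m-1)T}{2\tau}=\big(\tfrac12+o(1)\big)\tau\Lambda.$$
The rest of (6) is $O(m\Lambda+m\ln(T/m))=o(\tau\Lambda)$.

(c) Take $\tau=\sqrt{(m-1)T/(2L)}\to\infty$ and $\gamma=m/(\tau L)\to0$. The first term of Theorem 2 is $\tau\ln(1+NL/m)=(1+o(1))\tau L$. As in (b), $(1+\gamma)C_T-T/(2(\tau+1))\le(1+o(1))\tau L$. The other terms are $O(\tau)$.

(d) Take $\tau=\sqrt{NT/2}$, $\gamma=\tau/T\le\frac12$ and the constant reserve $h_t^i=1/(2\tau)$. Then $C_T=\tau$ and $\gamma\tau=N/2$. Using $1/(1-\gamma)\le1+2\gamma$, Theorem 2 gives $\mathcal R_T\le(3+\ln3)\tau+2N+\frac32$. ∎

*Proof (Theorem 3, implementation).* We use two standard algorithms.

1. The ellipsoid method maximises a concave function with range $R$ on a simplex to error $\xi$, using $\operatorname{poly}(N,\ln(R/\xi))$ operations and evaluations of the function and its gradient (Grötschel et al., 1988).
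2. If $F$ is concave and $G$-Lipschitz on $\mathcal W$, Metropolis walks sample the density proportional to $e^F$ within total variation $\varepsilon$, using $\operatorname{poly}(N,G,1/\varepsilon)$ operations and evaluations (Applegate and Kannan, 1991; Lovász and Vempala, 2007).

Restrict the maximisation in (8) to $(1-\xi)\mathcal W+\xi\mathbf 1/N$. The objective at $\mathbf 1/N$ is within $\operatorname{poly}(N,T,\tau)$ of its maximum, so by concavity the restriction loses at most $\xi\operatorname{poly}(N,T,\tau)$. On the smaller simplex, the range of the objective is $\operatorname{poly}(N,T,\tau,\ln(1/\xi))$. We can therefore compute $F_t(\pi)$ to any inverse polynomial accuracy. By (13) and Pinsker's inequality, the same holds for $w_{t+1}(\pi)$.

The function $F_t$ is concave. It is $N\tau^2$-Lipschitz in the supremum norm, because $\pi_+^i\ge1/(N\tau)$. So we can sample the density in (9). An evaluation error of size $\xi$ changes each Metropolis acceptance probability by $O(\xi)$, so inverse polynomial accuracy suffices.

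Let $\varepsilon=1/(2NT)$. In each round, average $w_t(\pi)$ over $O(\varepsilon^{-2}\ln(NT/\delta))$ fresh samples, with sampling and optimisation errors each at most $\varepsilon/3$. By Hoeffding's inequality, with probability at least $1-\delta$ the averages satisfy $\|\hat u_t-u_t\|_\infty\le\varepsilon$ in all rounds.

Predict with $\hat u_t+\varepsilon\mathbf 1$ in place of $u_t$. This vector dominates $u_t$ and has mass at most $1+1/T$. The proof of Lemma 5(b) then gives $\sum_t\ln(\tilde M_t/M_t)\le C_T+1$. The exact $u_t$ and $\tilde M_t$ depend only on the data, so the rest of the analysis is unchanged. ∎

*Proof (Theorem 8).* The function $\lambda$ decreases in $B$ and increases in $t$. We also have
$$\lambda(2B,t)\ge\tfrac12\lambda(B,t),\qquad\lambda(B/c,t)\le\lambda(B,t)+2\ln c\quad(c\ge1),\tag{16}$$
where the first inequality follows from $(e+x/4)^2\ge e+x$.

*One phase.* Consider a phase occupying an interval $I$, cut off at $T$ if necessary. It has at most $D$ rounds, so $\gamma|I|/(1-\gamma)\le B$. Also $N/(\gamma\tau)\le Le^L$, so $\tau\ln(1+N/(\gamma\tau))\le2B$. Since $\tau\le B/4$ and $B\ge1$, Theorem 2 and Lemma 6 bound the regret of the phase by
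$$6B+7H_I(\tau).\tag{17}$$

*Summing over phases.* Fix $\tau_*\in[1,T]$. Call a phase *short* if it overflows and has $\tau<\tau_*$. Let $\Sigma$ be the sum of $\sqrt{B\tau_*L}$ over the short phases. In a short phase $1\le B<\tau_*L$, so both $B$ and $\ln(\tau_*/\tau)=\ln(\tau_*L/B)$ are at most $\sqrt{B\tau_*L}$.

Any other phase that overflows has $B\le H_I(\tau)\le H_I(\tau_*)$. The budgets of the overflowing phases therefore sum to at most $H_T(\tau_*)+\Sigma$.

Each timeout at budget $2B$ can be matched to a distinct earlier overflow at budget $B$. The last phase has budget $1$ or twice the budget of an earlier overflow. Hence all budgets together sum to at most $1+5(H_T(\tau_*)+\Sigma)$.

Before the last round of a phase, the running value of $H$ is below $B$. So every phase satisfies
$$H_I(\tau)\le B+H_I(\tau_*)+[\![\text{the phase is short}]\!]\ln(\tau_*/\tau).$$
Summing (17) now gives
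$$\mathcal R_T\le13+72\big(H_T(\tau_*)+\Sigma\big).$$

*Bounding $\Sigma$.* Suppose two overflowing phases with the same budget $B$ start in rounds $s<s'$. Between them, a phase with budget $2B$ starts in some round $s''>s$ and times out. Its deadline is less than $s'$. By (16),
$$\lambda(B,s')\ge\lambda(2B,s')\ge4\lambda(2B,s'')\ge2\lambda(B,s).$$
Thus $L$ at least doubles from one such phase to the next. Since $L\le4\lambda(B,T)$, the phases with budget $B$ contribute $O(\sqrt{B\tau_*\lambda(B,T)})$ to $\Sigma$.

Let $B_*=\tau_*\lambda(\tau_*,T)\ge\tau_*$. A short phase has $B<4\tau_*\lambda(B,T)$. Treating $B\ge\tau_*$ and $B<\tau_*$ separately, we get $B\le4B_*$. For such $B$, (16) gives $\tau_*\lambda(B,T)\le B_*(1+2\ln(4B_*/B))$. Budgets are powers of two, so
$$\Sigma=O\Big(\sum_{B=2^j\le4B_*}\sqrt{BB_*\big(1+2\ln(4B_*/B)\big)}\Big)=O(B_*).$$
Since $\tau_*\le T$, we have $B_*\le2\tau_*\ln(e+NT/\tau_*^2)$. This proves the bound for $\tau_*\in[1,T]$.

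For $\tau_*>T$, use the bound at $T$. This suffices because $H_T(T)\le T\ln(e+N/T)$ and $\tau\ln(e+NT/\tau^2)$ increases in $\tau$. ∎

## Appendix C. Proofs of the lower bounds

Adding experts that predict an unused symbol shows that $V$ is nondecreasing in $N$. It is also nondecreasing in $T$: append rounds in which an earlier leader gives the outcome probability $1$ and all other experts give it $1-\xi$, and let $\xi\to0$.

Most of the constructions use the following experts, for a distribution $\mu$ on $[m]$. The *constant* expert $j\le m$ always puts all its mass on symbol $j$. Each *random* expert $i>m$ puts all its mass on $Y_t^i$, where the $Y_t^i$ are i.i.d. with law $\mu$.

A random expert can tie with a constant one. To remove ties, move a mass $\xi$ of each random expert to an unused symbol. The unique leader is then $x_t$, and the learner gains no information. Each competitor's loss grows by at most $-T\ln(1-\xi)$, which is arbitrarily small. We therefore calculate with $\xi=0$.

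**Lemma 12.** *Let $2\le m\le\min\{N,T\}$ and $V=V(N,m,T)$.*

*(a) $V\ge\frac m5\ln\frac{eN}m$.*

*(b) If $mT\ge300N^2$, then $V\ge\frac N8\ln\frac{mT}{300N^2}$.*

*(c) For positive integers $k,G$ with $kG\le N-m$, we have $V\ge T\ln\big(1+\frac{m\Delta_G}T\big)-\frac{mT}k$.*

*Proof.* (a) Use $N$ constant experts and $n=\lfloor m/2\rfloor$ rounds with i.i.d. uniform symbols from $[N]$. The learner's expected loss is at least $n\ln N$. The empirical distribution has loss at most $n\ln n$. Hence $V\ge\frac m3\ln(2N/m)\ge\frac m5\ln(eN/m)$.

(b) We bound a mutual information through an estimator, in the spirit of Rissanen (1984). Let $\mu$ be uniform. Take the larger of the constant and random families, which has $n\ge\max\{m,N/2\}$ members. Draw $a$ uniformly from the simplex over that family, independently of $Y$, and draw each $x_t$ from the mixture $a$. The expected regret is at least $I(a;x_{1:T}\mid Y)=I(a;x_{1:T},Y)$.

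There is an estimator with $\mathbb E\|\hat a-a\|_2^2\le8n/(mT)$. For the constant family, empirical frequencies give an error of at most $1/T$. For the random family, $\mathbb P(Y_t^i=x_t\mid a)=a^i+(1-a^i)/m$. If $\hat q^i$ is the empirical frequency of this event, then $\hat a^i=(m\hat q^i-1)/(m-1)$ is unbiased with variance at most $4(a^i+1/m)/T$. Summing over $i$ proves the claim.

The first $n-1$ coordinates of $a$ have differential entropy $-\ln((n-1)!)\ge-(n-1)\ln N$. Gaussians maximise entropy for a given second moment, so their entropy given the data is at most $\frac{n-1}2\ln\frac{32\pi e}{mT}$. Therefore
$$V\ge\frac{n-1}2\ln\frac{mT}{32\pi eN^2}.$$
It remains to note that $32\pi e<300$ and $(n-1)/2\ge N/8$.

(c) We extend the random-experts argument of Cesa-Bianchi et al. (1997) to mixtures. Let $\mu$ be uniform, and let the $x_t$ be i.i.d. uniform and independent of $Y$. The learner's expected loss is at least $T\ln m$.

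Form $k$ disjoint groups of $G$ random experts. In each group select the expert that is correct most often, breaking ties by index. The indicators $[\![Y_t^i=x_t]\!]$ are i.i.d., and the selection treats all rounds alike. So the number $X_t$ of selected experts that are correct in round $t$ is $\operatorname{Bin}(k,\theta)$, with $\theta=1/m+\Delta_G/T$.

The uniform mixture of the selected and the constant experts has $A_t=(1+X_t)/(k+m)$. Since $\mathbb E\frac1{1+X_t}\le\frac1{(k+1)\theta}$, Jensen's inequality gives
$$\mathbb E\ln(mA_t)\ge\ln(m\theta)-\ln\frac{k+m}{k+1}\ge\ln(m\theta)-\frac mk.$$
Summing over $t$ proves (c). ∎

*Proof (Theorem 1).* Lemma 12(a) accounts for the first term of $Q$. For the second, let $s=\sqrt{mT}\ge m$. If $N\le s/30$, Lemma 12(b) suffices.

If $N>s/30$, then $V=\Omega(s)$. This follows from part (a) when $s<30m$, and otherwise from part (b) with $\lfloor s/30\rfloor$ experts. It settles the range $s/30<N\le K_0s$ for any fixed $K_0$.

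Now fix $\varepsilon\in(0,\frac14]$ and take $G_0,\delta$ from Lemma 11. Let $N>K_0s$, where $K_0$ is sufficiently large in terms of $\varepsilon$. Note that $\sigma^2\ge T/(2m)$.

If $\Lambda>\delta\sigma^2$, then $\sqrt{mT\Lambda}\le m\Lambda\sqrt{2/\delta}$. As $\Lambda\le2\ln(eN/m)$, part (a) again suffices.

If $\Lambda\le\delta\sigma^2$, take $k=\lceil s\rceil$ and $G=\lfloor N/(4s)\rfloor$. Then $kG\le N/2\le N-m$, $G\ge G_0$ and $\Lambda-O(1)\le2\ln G\le\Lambda$. By Lemma 11,
$$m\Delta_G\ge X:=(1-\varepsilon)\sqrt{2(m-1)T\ln G},$$
and $X/T\le\sqrt\delta\le\varepsilon$. Part (c) and $\ln(1+x)\ge x(1-x)$ now give
$$V\ge(1-\varepsilon)X-s\ge(1-3\varepsilon)\sqrt{(m-1)T\Lambda},$$
where the last step holds for $K_0$ large.

Taking $\varepsilon=\frac14$ proves the first claim. In the asymptotic regime, the last case eventually applies for every $\varepsilon$, which proves the second. ∎

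*Proof (Theorem 10, lower bound).* Use the constant and random experts for $\mu$. Draw the $x_t$ i.i.d. from $\mu$, independently of $Y$, and write $q_t=\mu_{x_t}$. The expected regret of any learner is at least $\mathbb EU$, where
$$U=\max_{a\in\mathcal W}\sum_t\ln(A_t/q_t).$$
Mixing the constant experts according to $\mu$ shows that $U\ge0$.

Choose $\tau$ so that $\bar J:=T\phi(\tau)=\frac18\tau\ln N$. Since $\phi(2)\ge\ln2$ and $\ln N\le T$, we have $\tau\ge2$. Hence $\Gamma\le9\bar J$.

Let $y_t=1/(\tau q_t)$ and $J=\sum_t\ln(1+y_t)$, which has mean $\bar J$. Its summands are independent and at most $2\ln T\le\bar J$, so $\mathbb EJ^2\le2\bar J^2$. It follows that
$$\mathbb E\big[J\,[\![J\le4\bar J]\!]\big]\ge\bar J/2.\tag{18}$$

Condition on outcomes with $J\le4\bar J$. For the random experts, the variables $c_t^i=[\![Y_t^i=x_t]\!]$ are independent Bernoulli$(q_t)$. Let $\theta_t=q_t\sqrt{1+y_t}$, so that $\theta_t^2\le\frac12$. Define
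$$W^i=\prod_t\Big(\frac{\theta_t}{q_t}\Big)^{c_t^i}\Big(\frac{1-\theta_t}{1-q_t}\Big)^{1-c_t^i}.$$
Both $W^i$ and $W^ic_t^i/\theta_t$ have mean $1$. Using $\frac{v-1}{v+1}\le\frac12\ln v$ for $v\ge1$,
$$\frac{(\theta_t-q_t)^2}{q_t(1-q_t)}\le\frac2\tau\cdot\frac{\sqrt{1+y_t}-1}{\sqrt{1+y_t}+1}\le\frac{\ln(1+y_t)}{2\tau}.$$
Therefore $\mathbb E(W^i)^2\le e^{J/(2\tau)}\le N^{1/4}$, and $\mathbb E(W^ic_t^i/\theta_t)^2\le N^{1/4}/q_t\le N^{1/4}T^2$.

Average each of these $T+1$ variables over the $N-m\ge N/2$ random experts. By Chebyshev's inequality, all the averages lie within $1/T$ of $1$, except with probability at most $2(T+1)T^4N^{-3/4}\le\frac12$. When they do, the competitor $a^i\propto W^i$ has $A_t\ge\theta_t\frac{T-1}{T+1}$ for every $t$. Then $U\ge J/2-3$.

Combining this with (18) and $U\ge0$ gives $\mathbb EU\ge\bar J/8-\frac32\ge\Gamma/72-\frac32$. Removing ties costs less than $\frac12$ for small $\xi$. ∎
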